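# A STOCHASTIC PEACEMAN-RACHFORD METHOD WITH NEAR-OPTIMAL ADAPTATION TO UNKNOWN COMPONENT LIPSCHITZ CONSTANTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-block linearly constrained convex problems that have a saddle point and whose smooth part is an average of $N$ convex functions with globally Lipschitz gradients. The Lipschitz constants $L_1,\dots,L_N$ may differ and are unknown. For a prescribed iteration number $T$, we give a stochastic Peaceman-Rachford method with an indefinite proximal term whose ergodic objective residual and constraint violation are $O(1/T)$ on every run. The method uses component values and gradients, and it needs no variance bound. When tuned with bounds on the initial primal-dual distance, it reaches accuracy $\varepsilon$ with an expected number $O(N\log\log N+Nh+\sum_j q_j)$ of component evaluations. Here $q_j=D\sqrt{L_j/(N\varepsilon)}$, $D$ bounds the initial distance to a solution in the smooth block, and $h$ is the Hirsch index of $q_1,\dots,q_N$. For every list of constants we prove the lower bound $\Omega(N+Nh+\sum_jq_j)$, in unrestricted dimension, for randomized algorithms that are not told which constant belongs to which component. The method is therefore optimal for every list, up to the additive term $N\log\log N$.

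**Key words.** empirical risk minimization, stochastic Peaceman-Rachford method, indefinite proximal term, adaptive sampling, lower complexity bound

**AMS subject classifications.** 65K10, 65Y20, 90C25

## 1. Introduction.

The subject of this paper is the problem

$$\min_{x\in\mathcal X,\ y\in\mathcal Y}\ F(x,y):=f(x)+g(y)\quad\text{s.t.}\quad Ax+By=b,\qquad f=\frac1N\sum_{j=1}^Nf_j. \tag{1.1}$$

Here $\mathcal X$ and $\mathcal Y$ are closed convex sets, $g$ is proper, closed and convex, and $A,B$ are nonzero matrices. Each loss $f_j$ is convex and has an $L_j$-Lipschitz gradient. One *oracle call* returns $f_j(x)$ and $\nabla f_j(x)$ for a chosen index $j$ and point $x$.

The Peaceman-Rachford splitting method (PRSM) for (1.1) updates the multiplier after each primal block. Gao and Ma [6] and Jiang, Wu and Cai [9] showed that the $y$-subproblem may carry an indefinite proximal term. Building on [4], Bai, Bian, Chang and Du [3] combined such a term with a stochastic inner solver. Their main result [3, Theorem 3.5] is an ergodic $O(1/T)$ rate in expectation after $T$ iterations. It assumes a variance bound and restricts the inner stepsize by $L_{\max}=\max_jL_j$. It also uses on the order of $T^{1+\varrho}$ component gradients, with $\varrho>1$.

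Variance reduction [11] lowers this cost. It was brought to splitting methods in, e.g., [5, 23]. For general smooth constraints, Lu and Xiao [15] obtain $O(N\log N+\sqrt N/\varepsilon)$ calls in expectation, and $O(N\log N+\sqrt N\varepsilon^{-3/2})$ calls if the feasibility tolerance must hold surely; see also [7].

The sharpest results concern problems without the coupling constraint. To compare them, define for $t>0$

$$q_j(t)=\sqrt{L_jt/N},\qquad \mathcal Q(t)=N\big(1+h(t)\big)+\sum_{j=1}^Nq_j(t). \tag{1.2}$$

Here $h(t)$ is the Hirsch index [8] of the numbers $q_j(t)$: the largest integer $k\ge0$ such that at least $k$ of them are at least $k$. For initial distance $D$ and accuracy $\varepsilon$, the relevant value is $t=D^2/\varepsilon$.

With a known common constant, $O(N\log\log N+N\max_jq_j)$ calls suffice [21]. This is optimal for equal constants up to the first term [22]. If every $L_j$ is known, importance sampling improves the main term to $(N\sum_jq_j^2)^{1/2}$ [1, 13]. In the strongly convex case, Jin, Sidford and Tian [10] reach the analogue of $\sum_jq_j$ times a logarithm; compare [2] for coordinate methods.

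The accelerated adaptive methods in [14, 19] need no Lipschitz constant. However, they do not learn the sampling distribution, and in terms of the $L_j$ alone their main term is again $N\max_jq_j$. Estimating the $L_j$ during the run and sampling accordingly was proposed as a practical device in [20]. We know of no accelerated guarantee for such a strategy, and of no lower bound on what can be learned in this way.

We determine the complexity with unknown constants up to an additive term.

- **Upper bound.** Algorithm 2.1 uses no information about the $L_j$ and allows the whole PRSM parameter range of [3]. Its error is $O(1/T)$ on every run (Theorem 3.4). Given bounds on the initial primal-dual distance, it finds an $\varepsilon$-solution with $O(\mathcal Q(D^2/\varepsilon)+N\log\log N)$ expected calls (Corollary 3.6).
- **Lower bound.** In unrestricted dimension, $\Omega(\mathcal Q(D^2/\varepsilon))$ calls are necessary for every list $L_1,\dots,L_N$, even if the algorithm knows the list up to order (Theorem 4.1).
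- **The price of adaptation.** If the constants are known, the term $Nh$ disappears from the upper bound. Not knowing them can cost a polynomial factor (Corollary 4.2).

Our upper bound is never of larger order than $N\log\log N+N\max_jq_j$, and it can be much smaller. For instance, let $q_1=N$ and $q_j=1$ for $j>1$. Then it is $O(N\log\log N)$, whereas the main terms in [14, 19] and [1, 13] are $N^2$ and $N^{3/2}$, respectively.

Compared with [3], there are some costs. We need convexity and smoothness on the whole space, function values, and storage for $O(N)$ vectors. The number $T$ is fixed in advance. Our absolute constants are large, and we report no experiments.

Several ingredients are borrowed. The query points follow Katyusha-type methods [1, 13], and the doubly logarithmic start follows [21]. Reusing a gradient over many proximal steps is the sliding idea of [12]. The order of prediction and correction comes from optimistic online learning [18], and the acceptance test is in the spirit of [16]. The lower bound hides directions as in [22].

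Section 2 presents the algorithm, Section 3 analyzes it, and Section 4 proves the lower bound. Norms are Euclidean or spectral, $\|v\|_S^2=\langle v,Sv\rangle$ for symmetric $S$, and $\Pi$ denotes projection. In complexity bounds, $\log\log N$ stands for $1+\log_2\log_2(2N)$.

## 2. Algorithm and Preliminaries.

Fix parameters

$$\beta>0,\qquad \rho\in(0,2),\qquad \chi\ge\tfrac{2+\rho}{4}\beta\|B\|^2,\qquad \mu\ge\beta\|A\|^2.$$

Given $x^{k+1}\in\mathcal X$, a *PRSM update* computes $e^k=Ax^{k+1}+By^k-b$ and

$$\begin{aligned}
y^{k+1}&=\arg\min_{y\in\mathcal Y}\ g(y)+\tfrac\chi2\big\|y-y^k-\chi^{-1}B^{\mathsf T}(\lambda^k-\rho\beta e^k)\big\|^2,\\
\lambda^{k+1}&=\lambda^k-\rho\beta e^k-\beta B(y^{k+1}-y^k).
\end{aligned}\tag{2.1}$$

This is the update of [3] with $\rho=\alpha+s$ and $\chi=\sigma\tau$ in the notation of that paper. The proximal matrix $\mathcal P=\chi I-\beta B^{\mathsf T}B$ may be indefinite. The constraint enters the $x$-step through the affine map

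$$\Gamma_k(x)=-A^{\mathsf T}\big[\lambda^k-\beta(Ax^k+By^k-b)\big]+\mu(x-x^k). \tag{2.2}$$

The algorithm keeps a clock $t$ that runs from $0$ to $t_f=\eta T$, where $\eta>0$ is a parameter. It builds a piecewise constant path $x(\cdot)$ in $\mathcal X$, with running average $\bar x(t)=t^{-1}\int_0^tx(t')\,dt'$.

**Routine split$(u,\gamma)$.** Advance the clock from $t$ to $t+\gamma$. On the part of this interval that lies in $[k\eta,(k+1)\eta)$, give the path the value

$$\Pi_{\mathcal X}\Big(\frac{u-\gamma\Gamma_k(0)}{1+\gamma\mu}\Big).$$

Whenever the clock reaches $(k+1)\eta$, let $x^{k+1}$ be the mean of the path over $[k\eta,(k+1)\eta]$ and perform (2.1). Return the mean of the path over $[t,t+\gamma]$.

This routine makes no oracle call. To *undo* some of its calls means to restore the clock, the path and the PRSM variables.

**Routine trial$(a)$.** The routine uses a center $z\in\mathcal X$, a radius $R>0$, and rates $r_1,\dots,r_N$. The rates are powers of two with $\sum_jr_j\le4N$. Let $c=10^{-6}$, let $m$ be the power of two in $[4N,8N)$, and let $\gamma=a/m$.

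For each $j$, divide the steps $0,\dots,m-1$ into $r_j$ intervals of equal length. A *block* $i$ consists of a component $j$ and one of its intervals $I_i$. The block is *opened* when $I_i$ begins. At that moment, record the clock $t_i$ and the average $\bar x_i=\bar x(t_i)$, put $a_i=a/r_j$, and define

$$\begin{aligned}
\pi_i(p)&=\frac{t_i\bar x_i+a_ip}{t_i+a_i},\qquad
\varphi_i(p)=\frac{(t_i+a_i)f_j(\pi_i(p))-t_if_j(\bar x_i)}N,\\
\Delta_i(p)&=\frac{t_i}N\Big[f_j(\bar x_i)-f_j(\pi_i(p))-\big\langle\nabla f_j(\pi_i(p)),\bar x_i-\pi_i(p)\big\rangle\Big].
\end{aligned}\tag{2.3}$$

Opening takes two calls, at $\bar x_i$ and $\pi_i(z)$. Put $\bar v_i=(a_i/N)\nabla f_j(\bar x_i)$. Let $v_i$ be the projection of $\bar v_i$ onto the ball with center $\nabla\varphi_i(z)$ and radius $cR$, and write $\zeta_i(p)=\nabla\varphi_i(p)-v_i$.

To *test* block $i$ at $p$, call the oracle at $\pi_i(p)$ and check that

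$$\|\nabla\varphi_i(p)-\nabla\varphi_i(z)\|\le c\|p-z\|\quad\text{and}\quad\|\nabla\varphi_i(p)-\bar v_i\|^2\le2c\,\Delta_i(p). \tag{2.4}$$

If a test fails, the trial stops at once and *flags* the component of that block.

*Stage 1.* Set $z_0=z$. For $l=0,1,\dots$, do the following.

1. Open the blocks that begin at $l$. Set $u_l=z_l-\sum_{i:\,l\in I_i}v_i/|I_i|$ and $p_l=\mathbf{split}(u_l,\gamma)$.
2. Set $\hat p_l=p_l$ if $\|p_l-z\|\le R$, and $\hat p_l=z$ otherwise.
3. Draw at most one of the blocks containing $l$, choosing block $i$ with probability $1/|I_i|$. These probabilities sum to $\sum_jr_j/m\le1$. If $i$ is drawn, test it at $\hat p_l$ and set $J_l=\zeta_i(\hat p_l)$. If no block is drawn, set $J_l=0$.
4. Set $z_{l+1}=p_l-J_l$. End the stage with $n=l+1$ if $l+1=m$, or $\|p_l-z\|>R$, or $\sum_{l'\le l}\|J_{l'}\|^2\ge cR^2$.

*Stage 2.* For each opened block, let $I_i'=\{l\in I_i:l<n\}$ and $\omega_i=|I_i'|/|I_i|$, and let $\bar p_i$ be the mean of the $p_l$ over $I_i'$. Draw $\xi_i\in I_i'$ uniformly and independently. Test each block at $\bar p_i$ and at $\hat p_{\xi_i}$. Form the affine function

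$$\begin{aligned}
U(x)={}&\sum_i\omega_i\Big[\varphi_i(\bar p_i)-\varphi_i(\hat p_{\xi_i})-\big\langle\nabla\varphi_i(\hat p_{\xi_i}),x-\hat p_{\xi_i}\big\rangle-\Delta_i(\hat p_{\xi_i})\Big]\\
&+\sum_{l<n}\langle u_l-p_l,\,p_l-x\rangle,
\end{aligned}\tag{2.5}$$

and put $G=-\nabla U$.

The trial is *complete* if $n=m$, and then $R_+^2=R^2/2$. Otherwise it is *partial*, and $R_+^2=2R^2$. It is *accepted* if no test fails and

$$U(z)+\tfrac14\|G\|^2+\tfrac1{10}(R_+^2-R^2)\le0. \tag{2.6}$$

In all other cases it is *rejected*.

---

**Algorithm 2.1: adaptive stochastic PRSM for (1.1)**

**Input:** $T\ge1$, $\eta>0$, $R_0>0$, $x^0\in\mathcal X$, and $y^{-1},\lambda^{-1}$.

**Initialization.** Obtain $(y^0,\lambda^0)$ from (2.1) with $k=-1$. For $t_0=2^{-2^\iota}t_f$, $\iota=0,1,\dots$, compute $p=\mathbf{split}(x^0-t_0\nabla f(x^0),t_0)$. Keep the first result that satisfies

$$f(p)\le f(x^0)+\langle\nabla f(x^0),p-x^0\rangle+\|p-x^0\|^2/(2t_0), \tag{2.7}$$

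undoing each earlier one. Set $z=(x^0+p)/2$, $R=R_0$, $K=H=1$, and all $r_j=1$.

**While** $t<t_f$, run $\mathbf{trial}(a)$ with $a=\min\{\sqrt{t\,t_f}/H,\ t_f-t\}$, and then:

- If it is accepted, set $z\leftarrow\Pi_{\mathcal X}(z-G/2)$ and $R\leftarrow R_+$. If it is also complete and $H>K$, halve $H$.
- If it is rejected, undo it and double $H$.
- If it flagged $j$, also replace $r_j$ by the least power of two that is at least $r_j+N/K$. If now $\sum_jr_j>4N$, double $K$ and reset all rates to $1$.

**Output:** $(x_T,y_T)=T^{-1}\sum_{k=1}^T(x^k,y^k)$.

---

Three features of the method are worth noting.

(i) Component $j$ has its own snapshots $\bar x_i$, refreshed $r_j$ times per trial. This is why the cost involves $\sum_jq_j$ and not $(N\sum_jq_j^2)^{1/2}$.

(ii) Stage 2 samples every block exactly once. It therefore produces a true lower bound on $f$, even when Stage 1 has missed a component with a large constant.

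(iii) A trial has at most $4N$ blocks and $8N$ steps, so it makes at most $24N$ oracle calls. All calls are at points of $\mathcal X$. The numbers $H$ and $K$ are powers of two, and $H\ge K$ throughout.

We work under two assumptions.

**Assumption 2.1.** The Lagrangian $F(x,y)-\langle\lambda,Ax+By-b\rangle$ has a saddle point $(x^*,y^*,\lambda^*)$ with $(x^*,y^*)\in\mathcal X\times\mathcal Y$. We fix one and write $F^*=F(x^*,y^*)$.

**Assumption 2.2.** Each $f_j$ is convex on the whole space, and $\nabla f_j$ is $L_j$-Lipschitz there.

We will use the following consequence [17, Theorem 2.1.5]:

$$\|\nabla f_j(x)-\nabla f_j(x')\|^2\le2L_j\big[f_j(x)-f_j(x')-\langle\nabla f_j(x'),x-x'\rangle\big].$$

Put $\mathcal D=\mu I-\beta A^{\mathsf T}A$ and $S=\chi I-\frac\rho2\beta B^{\mathsf T}B$. Define a symmetric matrix $\mathcal H$ by

$$\|(x,y,\lambda)\|_{\mathcal H}^2=\|x\|_{\mathcal D}^2+\chi\|y\|^2+(1-\rho)\beta\|By\|^2+\frac{\|\lambda+(1-\rho)\beta By\|^2}{\rho\beta}.$$

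All three matrices are positive semidefinite, because $\mu\ge\beta\|A\|^2$ and $(2+\rho)/4\ge\max\{\rho/2,\rho-1\}$. With $w^k=(x^k,y^k,\lambda^k)$, set

$$V_k(\lambda)=\tfrac12\|w^k-(x^*,y^*,\lambda)\|_{\mathcal H}^2+\tfrac{2-\rho}{4\rho}\|y^k-y^{k-1}\|_S^2\ge0.$$

The first lemma is a form of the estimates in [3, Section 3]. We include a proof because we need it for an arbitrary $x^{k+1}$.

**Lemma 2.1.** *For $k\ge0$, any $x^{k+1}\in\mathcal X$ and any $\lambda$, the update (2.1) satisfies*

$$\begin{aligned}
&g(y^{k+1})-g(y^*)-\langle\lambda,Ax^{k+1}+By^{k+1}-b\rangle\\
&\qquad\le\langle\Gamma_k(x^{k+1}),x^{k+1}-x^*\rangle+V_k(\lambda)-V_{k+1}(\lambda).
\end{aligned}\tag{2.8}$$

*Proof.* Write $e=e^k$, $d=y^{k+1}-y^k$, $d'=y^k-y^{k-1}$ and $d_x=x^{k+1}-x^k$. Let $w=(x^*,y^*,\lambda)$ and $\tilde w=(x^{k+1},y^{k+1},\lambda^k-\beta e)$. The vector

$$\nu^{k+1}=B^{\mathsf T}(\lambda^k-\rho\beta e)-\chi d=B^{\mathsf T}\lambda^{k+1}-\mathcal Pd$$

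is a subgradient at $y^{k+1}$ of $g$ restricted to $\mathcal Y$. Direct computation gives

$$\Gamma_k(x^{k+1})=-A^{\mathsf T}(\lambda^k-\beta e)+\mathcal Dd_x,$$

$$\mathcal H(w^k-w^{k+1})=\big(-\mathcal Dd_x,\ (1-\rho)\beta B^{\mathsf T}e-\chi d,\ e+Bd\big).$$

Use the subgradient inequality and $Ax^*+By^*=b$. The left side of (2.8), minus the term containing $\Gamma_k$, is then at most

$$\langle\tilde w-w,\mathcal H(w^k-w^{k+1})\rangle=\tfrac12\|w^k-w\|_{\mathcal H}^2-\tfrac12\|w^{k+1}-w\|_{\mathcal H}^2-\tfrac12\mathcal G,$$

where

$$\mathcal G=\langle w^k+w^{k+1}-2\tilde w,\mathcal H(w^k-w^{k+1})\rangle=\|d_x\|_{\mathcal D}^2+\|d\|_{\mathcal P}^2+(2-\rho)\beta\|e\|^2.$$

Monotonicity of the subdifferential gives

$$0\le\langle\nu^{k+1}-\nu^k,d\rangle=-\rho\beta\langle e,Bd\rangle-\chi\|d\|^2+\langle\mathcal Pd',d\rangle.$$

Since $-S\preceq\mathcal P\preceq S$, the last term is at most $\frac12\|d\|_S^2+\frac12\|d'\|_S^2$. Hence

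$$-\beta\langle e,Bd\rangle\ge\tfrac\beta2\|Bd\|^2+\tfrac1{2\rho}\big(\|d\|_S^2-\|d'\|_S^2\big).$$

Combine this with $\|e\|^2\ge-\langle e,Bd\rangle-\frac14\|Bd\|^2$ and $\|d\|_{\mathcal P}^2\ge-\frac{2-\rho}4\beta\|Bd\|^2$. We obtain $\mathcal G\ge\frac{2-\rho}{2\rho}(\|d\|_S^2-\|d'\|_S^2)$, which proves (2.8). □

Along the current path, define

$$\Theta(t)=\int_0^t\big\langle\Gamma_{\lfloor t'/\eta\rfloor}(x(t')),\,x(t')-x^*\big\rangle\,dt',\qquad \mathcal E(t)=t\big[f(\bar x(t))-f(x^*)\big]+\Theta(t).$$

**Lemma 2.2.** *A call $p=\mathbf{split}(u,\gamma)$ at clock $t$ satisfies*

$$\Theta(t+\gamma)-\Theta(t)\le\langle u-p,p-x^*\rangle. \tag{2.9}$$

*Moreover, $\mathcal E(t)\ge-\eta V_0(\lambda^*)$ for all $t\in(0,t_f]$, and for every $\lambda$,*

$$t_f\big[F(x_T,y_T)-F^*-\langle\lambda,Ax_T+By_T-b\rangle\big]\le\mathcal E(t_f)+\eta V_0(\lambda). \tag{2.10}$$

*Proof.* By the variational characterization of the projection, each value $x$ assigned to the path satisfies

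$$\gamma\langle\Gamma_k(x),x-x^*\rangle\le\langle u-x,x-x^*\rangle.$$

The right side is concave in $x$, so averaging over $[t,t+\gamma]$ gives (2.9).

Now write $t=(k+\theta)\eta$ with $0<\theta\le1$. If $\theta<1$, then for this proof only, let $x^{k+1}$ be the mean of the path on $[k\eta,t]$ and apply (2.1). Add the inequalities (2.8) for $0,\dots,k$ with weights $\eta,\dots,\eta,\theta\eta$. The $V$-terms sum to at most $\eta V_0(\lambda)$.

Each function $x\mapsto\langle\Gamma_k(x),x-x^*\rangle$ is convex, so the $\Gamma$-terms sum to at most $\Theta(t)$. Let $\bar y$ be the corresponding weighted mean of the $y$-iterates. Convexity of $g$ gives

$$t\big[F(\bar x(t),\bar y)-F^*-\langle\lambda,A\bar x(t)+B\bar y-b\rangle\big]\le\mathcal E(t)+\eta V_0(\lambda).$$

For $t=t_f$ this is (2.10). For $\lambda=\lambda^*$ the left side is nonnegative. □

## 3. Convergence Analysis.

In this section $q_j=q_j(t_f)$, $h=h(t_f)$, and $\bar q=N^{-1}\sum_jq_j$. We begin with the properties of one block.

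**Lemma 3.1.** *Let $i$ be a block of component $j$.*

*(a) For all $p$ and $x$,*

$$\varphi_i(p)+\langle\nabla\varphi_i(p),x-p\rangle+\Delta_i(p)\le(a_i/N)f_j(x). \tag{3.1}$$

*(b) If (2.4) holds at $p$, then $\|\zeta_i(p)\|\le c\|p-z\|+cR$. If also $\|p-z\|\le R$, then*

$$\|\zeta_i(p)\|\le2cR,\qquad\|\zeta_i(p)\|^2\le2c\,\Delta_i(p). \tag{3.2}$$

*(c) If (2.4) fails at some point, then $Kr_j<1000\,q_j$.*

*Proof.* We have $\nabla\varphi_i(p)=(a_i/N)\nabla f_j(\pi_i(p))$. By (2.3), the left side of (3.1) equals $a_i/N$ times the linearization of $f_j$ at $\pi_i(p)$, evaluated at $x$. This proves (a).

The first bound in (b) is the triangle inequality. If $\|p-z\|\le R$, then $\nabla\varphi_i(p)$ lies in the ball onto which $\bar v_i$ was projected. Thus $\|\zeta_i(p)\|\le\|\nabla\varphi_i(p)-\bar v_i\|$, and (3.2) follows.

By Assumption 2.2, both inequalities in (2.4) hold with $c$ replaced by $L_ja_i^2/(Nt_i)$. Since $a\le\sqrt{t\,t_f}/K$ and $t_i\ge t$, this number is at most $q_j^2/(Kr_j)^2$. A failure forces it to exceed $c$, which proves (c). □

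The next lemma holds for every outcome of the random choices.

**Lemma 3.2.** *After the initialization and after each accepted trial,*

$$\mathcal E(t)+\|z-x^*\|^2+\tfrac1{10}R^2\le\|x^0-x^*\|^2+\tfrac1{10}R_0^2. \tag{3.3}$$

*Proof.* For the initialization, (2.7), convexity of $f$ and (2.9) give

$$\mathcal E(t_0)\le\tfrac12\|p-x^0\|^2+\langle x^0-p,p-x^*\rangle=\tfrac12\|x^0-x^*\|^2-\tfrac12\|p-x^*\|^2.$$

Adding $\|z-x^*\|^2\le\frac12\|x^0-x^*\|^2+\frac12\|p-x^*\|^2$ proves (3.3) at $t_0$.

Consider an accepted trial that moves the clock from $t$ to $t_+$. A block $i$ of component $j$ ends at clock $t_i'=t_i+\omega_ia_i$, and

$$t_i'\,\bar x(t_i')=(1-\omega_i)t_i\bar x_i+\omega_i(t_i+a_i)\pi_i(\bar p_i).$$

By convexity,

$$t_i'f_j(\bar x(t_i'))-t_if_j(\bar x_i)\le N\omega_i\varphi_i(\bar p_i).$$

These inequalities telescope over the blocks of $j$, and the numbers $\omega_ia_i$ for those blocks sum to $t_+-t$. Apply (3.1) with $p=\hat p_{\xi_i}$ and $x=x^*$, and apply (2.9) to each step. This yields

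$$\mathcal E(t_+)-\mathcal E(t)\le U(x^*)=U(z)+\langle G,z-x^*\rangle.$$

The new center $z_+$ satisfies

$$\|z_+-x^*\|^2\le\|z-x^*\|^2-\langle G,z-x^*\rangle+\tfrac14\|G\|^2.$$

By (2.6), the left side of (3.3) does not increase. □

The main step is to show that a trial usually either succeeds or exposes a component whose rate is too low. The proof uses no Lipschitz constant.

**Lemma 3.3.** *Conditionally on the past, the probability that a trial is rejected without flagging a component is at most $1/4$.*

*Proof.* **Step 1: truncation.** If Stage 1 is stopped by a flag, let $n$ be the number of steps begun. For $l\in I_i$ with $l<n$, put $p_{il}=\hat p_l$ if block $i$ satisfies (2.4) at $\hat p_l$, and $p_{il}=z$ otherwise. This defines $p_{il}$ whether or not that test is performed. Let $\zeta_{il}=\zeta_i(p_{il})$. In both cases $\|\zeta_{il}\|\le2cR$.

For an array $X_{il}$, write

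$$\mathsf S[X]=\sum_i\ \sum_{l\in I_i,\ l<n}\frac{X_{il}}{|I_i|}.$$

Set $W=\mathsf S[\|\zeta_{il}\|^2]$. Let $\Xi$ be $\mathsf S$ applied to the indicator that block $i$ violates (2.4) at $\hat p_l$.

Suppose Stage 1 ends without a flag. The conditional probability that every $\xi_i$ avoids the violating steps of its block is at most $e^{-\Xi}$. Therefore

$$\mathbb P(\text{no flag and }\Xi>3)\le e^{-3}<0.05.$$

**Step 2: variances.** Let $i_l$ be the block drawn at step $l$. Terms indexed by $i_l$ are zero if no block is drawn. The operator $\mathsf S$ is the compensator of sums over these draws. Hence the stopping rule gives

$$\mathbb EW=\mathbb E\sum_{l<n}\|\zeta_{i_ll}\|^2\le(c+4c^2)R^2.$$

Define

$$\psi_i(p)=\varphi_i(p)-\langle v_i,p\rangle,\qquad Y_i(p)=\psi_i(p)+\langle\zeta_i(p),z-p\rangle.$$

The function $\psi_i$ is convex with gradient $\zeta_i$, so

$$Y_i(p)-Y_i(p')\le\langle\zeta_i(p)-\zeta_i(p'),z-p'\rangle.$$

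By symmetry, $|Y_i(p)-Y_i(p')|\le R\|\zeta_i(p)-\zeta_i(p')\|$ whenever $p$ and $p'$ are within distance $R$ of $z$. It follows that the variance of $Y_i(p_{i\xi_i})/R$ over $\xi_i$ is at most that of $\zeta_{i\xi_i}$.

Introduce the vectors

$$Z_{il}=\Big(\zeta_{il},\ \frac{\langle\zeta_{il},p_{il}-z\rangle}R,\ \frac{\|\zeta_{il}\|^2}{cR}\Big),\qquad
Z'_{il}=\Big(\zeta_{il},\ \frac{Y_i(p_{il})}R,\ \frac{\|\zeta_{il}\|^2}{cR}\Big),$$

and the errors

$$M_1=\sum_{l<n}Z_{i_ll}-\mathsf S[Z],\qquad M_2=\sum_i\omega_iZ'_{i\xi_i}-\mathsf S[Z'].$$

Put $M_2=0$ if Stage 2 is not reached.

The vector $M_1$ is a stopped martingale, and $\|Z_{il}\|^2\le6\|\zeta_{il}\|^2$. Thus $\mathbb E\|M_1\|^2\le6\,\mathbb EW$. Given Stage 1, $M_2$ is a sum of independent centered vectors. The variance comparison above and $\omega_i\le1$ give $\mathbb E\|M_2\|^2\le6\,\mathbb EW$.

By Markov's inequality, $\|M_1\|^2+\|M_2\|^2\le72cR^2$ with probability at least $0.8$. On that event,

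$$\|M_1\|+\|M_2\|\le\delta R,\qquad\delta=0.012. \tag{3.4}$$

It remains to prove (2.6) when there is no flag, $\Xi\le3$, and (3.4) holds. In this case $p_{il}=\hat p_l$ for every pair $(i,l)$ drawn in either stage.

**Step 3: the acceptance inequality.** Let $Q=\sum_{l<n}\|J_l\|^2$ and $R'=\max\{R,\|p_{n-1}-z\|\}$. Since $z_{l+1}=p_l-J_l$,

$$\langle z_l-p_l,p_l-z\rangle\le\tfrac12\|z_l-z\|^2-\tfrac12\|z_{l+1}-z\|^2-\langle J_l,p_l-z\rangle+\tfrac12\|J_l\|^2.$$

Substitute $\varphi_i=\psi_i+\langle v_i,\cdot\rangle$ in (2.5). The terms linear in the $v_i$ cancel, and we obtain

$$\begin{aligned}
U(z)\le{}&\sum_i\omega_i\big[\psi_i(\bar p_i)-Y_i(\hat p_{\xi_i})-\Delta_i(\hat p_{\xi_i})\big]\\
&-\sum_{l<n}\langle J_l,p_l-z\rangle+\tfrac12Q-\tfrac12\|z_n-z\|^2,
\end{aligned}\tag{3.5}$$

$$G=z-z_n+\sum_i\omega_i\zeta_i(\hat p_{\xi_i})-\sum_{l<n}J_l.$$

The three coordinates of (3.4), together with (3.2), give respectively

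$$\|G\|\le\|z_n-z\|+\delta R,$$

$$\sum_i\omega_iY_i(\hat p_{\xi_i})+\sum_{l<n}\langle J_l,\hat p_l-z\rangle\ge\mathsf S[\psi_i(p_{il})]-\delta R^2,$$

$$\sum_i\omega_i\Delta_i(\hat p_{\xi_i})\ge\frac Q{2c}-\frac\delta2R^2.$$

Every block passed its test at $\bar p_i$, so $\|\zeta_i(\bar p_i)\|\le2cR'$. By convexity of $\psi_i$ and the definition of $\bar p_i$,

$$\begin{aligned}
\sum_i\omega_i\psi_i(\bar p_i)-\mathsf S[\psi_i(p_{il})]&\le\mathsf S\big[\langle\zeta_i(\bar p_i),p_l-p_{il}\rangle\big]\\
&\le2cR'(R\,\Xi+R')\le8cR'^2.
\end{aligned}$$

Here we used two facts. First, $\|\hat p_l-p_{il}\|$ is at most $R$ and vanishes unless (2.4) is violated. Second, $p_l\ne\hat p_l$ is possible only at the last step, whose total weight in $\mathsf S$ is at most $1$.

The second fact also gives $|\sum_l\langle J_l,p_l-\hat p_l\rangle|\le2cR'^2$. Moreover, $Q/2\le cR^2$ by the stopping rule, and

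$$\tfrac14\|G\|^2\le\tfrac38\|z_n-z\|^2+\tfrac34\delta^2R^2.$$

Insert these estimates in (3.5). Since $\frac32\delta+\frac34\delta^2+11c<0.02$,

$$U(z)+\tfrac14\|G\|^2\le-\tfrac18\|z_n-z\|^2-\frac Q{2c}+0.02R'^2. \tag{3.6}$$

If $R'>R$, then $\|z_n-z\|\ge(1-2c)R'$. The right side of (3.6) is then at most $-R^2/10$, which suffices for either value of $R_+$.

Now let $R'=R$. For a partial trial we have $Q\ge cR^2$, so the right side is again at most $-R^2/10$. For a complete trial it is at most $0.02R^2\le R^2/20$. Thus (2.6) holds in every case. □

We can now state the error bound.

**Theorem 3.4.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\varpi\ge\max\{1,\|\lambda^*\|\}$ and $V=\max_{\|\lambda\|\le2\varpi}V_0(\lambda)$. Every output of Algorithm 2.1 satisfies*

$$\max\big\{|F(x_T,y_T)-F^*|,\ \varpi\|Ax_T+By_T-b\|\big\}\le\frac1T\Big(V+\frac{\|x^0-x^*\|^2+R_0^2/10}{\eta}\Big). \tag{3.7}$$

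*Proof.* Let $e=Ax_T+By_T-b$. Combine (2.10) with (3.3) and maximize over $\|\lambda\|\le2\varpi$. This bounds $F(x_T,y_T)-F^*+2\varpi\|e\|$ by the right side of (3.7). The saddle-point inequality gives $F(x_T,y_T)-F^*\ge-\varpi\|e\|$. These two inequalities imply (3.7). □

Next we count the work. Put

$$\ell_0=\log_2\Big(1+10\,\frac{\|x^0-x^*\|^2+\eta V_0(\lambda^*)}{R_0^2}\Big).$$

**Theorem 3.5.** *Under Assumptions 2.1 and 2.2, Algorithm 2.1 terminates almost surely. With absolute constants in the $O(\cdot)$ terms, its expected number of oracle calls is $O(\mathcal C)$, where*

$$\mathcal C=\mathcal Q(\eta T)+N\log\log N+N\ell_0.$$

*Its expected number of PRSM updates, including those undone, is at most $6T+O(\mathcal C/N)$.*

*Proof.* **Initialization.** Inequality (2.7) holds once $t_0\sum_jL_j/N\le1$, and $t_f\sum_jL_j/N=\sum_jq_j^2$. The search therefore ends with

$$\iota\le\ell_1:=\Big\lceil\log_2\log_2\Big(2+\sum_jq_j^2\Big)\Big\rceil.$$

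It uses at most $N(\ell_1+2)$ calls. Since $\sum_jq_j^2\le(N\bar q)^2$, we have $\ell_1=O(\log\log N+\bar q)$.

**Flags.** Let $K_*=1000(1+h+\bar q)$, and consider a period during which $K$ is fixed. By Lemma 3.1(c), only components with $1000q_j>K$ can be flagged. After a flag,

$$r_j<2(1000q_j+N)/K.$$

If $K\ge K_*$, these components have $q_j>h+1$, so there are at most $h$ of them. Consequently

$$\sum_jr_j\le N+\frac2K(1000N\bar q+Nh)\le3N,$$

and $K$ is never doubled again. Hence $K<2K_*$ throughout the run.

Each flag raises $\sum_jr_j$ by at least $N/K$. A period with fixed $K$ therefore contains at most $3K+1\le4K$ flags. The total number of flags is at most $16K_*$.

**Complete trials with $H=K$.** Put $\theta=t/t_f$ and $\Lambda=(2K_*)^{-2}$. An accepted complete trial with $H=K$ either ends the run or increases $\theta$ by at least $\sqrt{\Lambda\theta}$. In the latter case it raises $\theta/\Lambda$ to at least its square root.

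Initially $\theta/\Lambda\ge2^{-2^{\ell_1}}$. After $\ell_1$ such trials, $\theta\ge\Lambda/2$. From then on, each of them increases $\sqrt\theta$ by at least $\sqrt\Lambda/3$. There are thus at most $\ell_1+7K_*$ of these trials.

**All trials.** Consider the first $M$ trials. Let $M_c$ and $M_p$ count the accepted complete and accepted partial trials. Let $M_f$ and $M_u$ count the flagged and unflagged rejections.

Since $H$ cannot be halved more often than it is doubled,

$$M_c\le\ell_1+7K_*+M_f+M_u.$$

The current radius satisfies $R^2=2^{M_p-M_c}R_0^2$. By (3.3) and the bound $\mathcal E(t)\ge-\eta V_0(\lambda^*)$, we get $M_p\le M_c+\ell_0$. Using $M_f\le16K_*$, we obtain

$$M\le\ell_0+2\ell_1+62K_*+3M_u.$$

Take $M$ to be the total number of trials, truncated at a fixed integer. Lemma 3.3 gives $\mathbb EM_u\le\mathbb EM/4$, so

$$\mathbb EM\le4(\ell_0+2\ell_1+62K_*).$$

Monotone convergence removes the truncation. Each trial makes at most $24N$ calls, so this proves termination and the oracle bound.

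**PRSM updates.** The undone initialization attempts have total duration at most $t_f$.

Fix a value of $H$. Between two successive rejections at this value there is an accepted complete trial at $2H$. That trial is not the last one, so its duration is at least half that of the earlier rejection. Distinct rejections are matched with distinct trials, and their total duration is therefore at most $2t_f$. The last rejections at the values $H=1,2,4,\dots$ contribute at most $\sum_Ht_f/H\le2t_f$.

Thus the undone time is at most $5t_f$. An attempt of duration $a'$ contains at most $a'/\eta+1$ updates. Adding the $T+1$ updates that are kept gives at most $6T+1+\ell_1+M$ updates. □

**Corollary 3.6.** *Suppose Assumptions 2.1 and 2.2 hold. Let $\varepsilon>0$, and suppose that numbers $D>0$ and $\bar V$ are known with $D\ge\|x^0-x^*\|$ and $\bar V\ge\max\{V,\varepsilon\}$. Choose*

$$R_0=D,\qquad\eta=D^2/\bar V,\qquad T=\lceil3\bar V/\varepsilon\rceil.$$

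*Then the objective residual and the constraint violation are at most $\varepsilon$ on every run. The expected number of oracle calls is*

$$O\big(\mathcal Q(D^2/\varepsilon)+N\log\log N\big).$$

*If the $L_j$ are known, the initial values of $K$, $H$ and the rates can be chosen so that this bound becomes*

$$O\Big(N\log\log N+\sum_jq_j(D^2/\varepsilon)\Big).$$

*Proof.* The right side of (3.7) is at most $2.1\bar V/T\le\varepsilon$. Also $\ell_0\le\log_221$ and $t_f\le4D^2/\varepsilon$. The function $\mathcal Q$ is nondecreasing. Since $h(4t)\le2h(t)+1$, we have $\mathcal Q(4t)\le2\mathcal Q(t)$. Theorem 3.5 gives the first cost bound.

If the constants are known, start with $K=H$ equal to the least power of two that is at least $\max\{1,1000\bar q\}$. Let $r_j$ be the least power of two that is at least $\max\{1,1000q_j/K\}$. Then $\sum_jr_j\le4N$, and Lemma 3.1(c) excludes all flags. The count of trials in Theorem 3.5 now holds with $K_*=1000(1+\bar q)$. □

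## 4. Lower Complexity Bounds.

Fix $D,\varepsilon>0$ and $L_1,\dots,L_N\ge0$. In this section, $q_j$, $h$ and $\mathcal Q$ are evaluated at $t=D^2/\varepsilon$.

Let $\mathcal F$ be the following class of instances of (1.1), in all dimensions $d$. The set $\mathcal X\subset\mathbb R^d$ is the ball of radius $D$ about $x^0=0$, and

$$\mathcal Y=\mathbb R^d,\qquad g=0,\qquad A=I,\qquad B=-I,\qquad b=0.$$

The $f_j$ satisfy Assumption 2.2 with the given constants *in some order*. Here $\lambda^*=0$, and a bound on $V$ follows from $D$. Corollary 3.6 therefore applies to $\mathcal F$.

**Theorem 4.1.** *Suppose a randomized algorithm makes at most $Q$ oracle calls, all at points of $\mathcal X$. Suppose that on every instance in $\mathcal F$, with probability at least $4/5$, it returns $x\in\mathcal X$ with $f(x)-\min_{\mathcal X}f\le\varepsilon$. Then*

$$Q\ge\frac1{114}\Big(N+Nh+\sum_jq_j\Big).$$

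*The algorithm may know $D$, $\varepsilon$ and the unordered list of constants.*

*Proof.* It suffices to give random instances on which an algorithm with too few calls fails with probability greater than $1/5$.

**Step 1: $Q>N/2$.** Choose an index uniformly. Let its component be $\pm(2N\varepsilon/D)x_1$, with a uniform sign, and let all other components vanish. An algorithm with $Q\le N/2$ misses this index with probability at least $1/2$. In that case its output is independent of the sign. No point is an $\varepsilon$-solution for both signs, so the failure probability is at least $1/4$.

**Step 2: chains.** Consider disjoint ordered chains with $\ell\ge1$ links in total. Each chain has a weight, and each link is owned by one component. Attach uniformly random orthonormal vectors $v_e\in\mathbb R^d$ to the links, independently of the owners. Put

$$b_0=D/\sqrt\ell,\qquad\theta=b_0/(4\ell),\qquad\psi(s)=\tfrac12\big(\max\{|s|-\theta,0\}\big)^2.$$

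A link $e$ with predecessor $e^-$, in a chain of weight $L$, adds

$$\tfrac L4\,\psi\big(\langle v_{e^-},x\rangle-\langle v_e,x\rangle\big)$$

to its owner. For the first link of a chain, replace $\langle v_{e^-},x\rangle$ by $b_0$.

A sum of links from one chain is convex with an $L$-Lipschitz gradient, because the difference operator has norm at most $2$. Also $f\ge0$, and $f$ vanishes at $b_0\sum_ev_e\in\mathcal X$.

Suppose a chain has length $\ell'$, weight $L$ and last link $e$, and that $|\langle v_e,x\rangle|\le\theta/2$. The mean argument of $\psi$ along this chain is at least $7b_0/(8\ell')$. By Jensen's inequality, the contribution of the chain to $f(x)$ exceeds

$$\frac{LD^2}{32N\ell\ell'}. \tag{4.1}$$

Now define an ideal oracle. On a call to component $j$, it first reveals the first unrevealed link of each chain, provided $j$ owns that link. It then answers for $f_j$ with all unrevealed links deleted.

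Fix the owners and the random seed of the algorithm, and run it against this oracle. Each query, and also the output, is a function of the vectors revealed earlier. Given those vectors, every unrevealed $v_e$ is uniform on the unit sphere of their orthogonal complement. Thus $\mathbb E\langle v_e,x\rangle^2\le D^2/(d-\ell)$.

By Chebyshev's inequality and a union bound, the following holds with probability tending to $1$ as $d\to\infty$. Every query and the output satisfy $|\langle v_e,x\rangle|\le\theta/2$ for all links not revealed earlier.

On this event the ideal and true oracles agree. Indeed, if a link of $f_j$ is deleted, then both it and its predecessor were unrevealed before the call. Its value and gradient are therefore zero. Moreover, (4.1) applies at the output to every chain that has not been completely revealed.

**Step 3: the sum of the $q_j$.** Give component $j$ its own chain, of weight $L_j$ and length $\ell_j=\lfloor q_j/8\rfloor$. Let $\ell=\sum_j\ell_j$, and suppose $\ell\ge1$.

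A call reveals at most one link. If $Q\le\ell/2$, the unfinished chains have total length at least $\ell/2$. By (4.1), an unfinished chain contributes more than

$$\frac{\varepsilon q_j^2}{32\ell\ell_j}\ge\frac{2\varepsilon\ell_j}{\ell}.$$

The error then exceeds $\varepsilon$ with probability tending to $1$. Hence

$$Q>\frac\ell2\ge\frac1{16}\sum_jq_j-\frac N2.$$

This also holds when $\ell=0$. With Step 1, it gives $Q\ge\sum_jq_j/32$.

**Step 4: the Hirsch index.** Suppose $\ell=\lfloor h/8\rfloor\ge1$. Take one chain of length $\ell$ whose weight $L$ is the $h$-th largest constant. Give its links distinct, uniformly random owners, and let all other components vanish. This instance belongs to $\mathcal F$: assign the $\ell$ largest constants to the owners. Since $LD^2\ge h^2N\varepsilon$, the quantity (4.1) is at least $2\varepsilon$.

In the ideal run, let $T_r$ be the number of calls from the revelation of link $r-1$ up to and including the call that reveals link $r$. Count $T_1$ from the start, and put $T_r=\infty$ if link $r$ is never revealed.

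Condition on the vectors, the seed and the first $r-1$ owners. The indices queried before link $r$ is found are then fixed. Its owner is uniform among at least $7N/8$ indices. Thus $T_r>N/4$ with conditional probability at least $1/2$.

The number of such $r$ dominates a binomial variable with parameters $\ell$ and $1/2$. Hence $\sum_rT_r>\ell N/8$ with probability at least $1/2$. If $Q\le\ell N/8$, the algorithm therefore fails with probability at least $1/2-o(1)$ as $d\to\infty$. We conclude that

$$Q>\frac{\ell N}8\ge\frac{Nh}{64}-\frac N8,$$

which again holds when $\ell=0$. With Step 1, this gives $Q\ge Nh/80$.

Adding the three bounds proves the theorem. □

An algorithm that is always correct and makes $Q'$ calls in expectation can be stopped after $5Q'$ calls. By Markov's inequality it then satisfies the hypothesis of Theorem 4.1. The theorem therefore also bounds expected cost, and it matches Corollary 3.6 up to the additive term $N\log\log N$.

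Steps 1 and 3 do not permute the constants. So, up to the same additive term, the complexity is of order $N+\sum_jq_j$ when the constants are known and of order $N+Nh+\sum_jq_j$ when they are not.

**Corollary 4.2.** *Consider all instances of the above form with $N^{-1}\sum_jL_j\le\bar L$, and let $\kappa=\bar LD^2/\varepsilon\ge1$. If the individual constants are unknown, then*

$$\Omega\big(N\kappa^{1/3}+\sqrt{N\kappa}\big)$$

*calls are necessary, and $O(N\log\log N+N\kappa^{1/3}+\sqrt{N\kappa})$ expected calls suffice. If they are known, $O(N\log\log N+\sqrt{N\kappa})$ expected calls suffice.*

*Proof.* We have $h^3\le\sum_jq_j^2\le\kappa$ and $\sum_jq_j\le\sqrt{N\kappa}$. Corollary 3.6 gives both upper bounds.

For the lower bound, equal constants give $\sum_jq_j=\sqrt{N\kappa}$. This term dominates $N\kappa^{1/3}$ when $\kappa>N^3$. If $\kappa\le N^3$, put $k=\lfloor\kappa^{1/3}\rfloor$. Let $k$ of the $q_j$ equal $k$ and let the others vanish. Then $\sum_jq_j^2\le\kappa$ and $h=k\ge\kappa^{1/3}/2$. Apply Theorem 4.1 to these two lists. □

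At $\kappa=N$, for example, $O(N\log\log N)$ calls suffice with known constants, while order $N^{4/3}$ is necessary without them.

## 5. Concluding Remarks.

We have shown that the $O(1/T)$ ergodic rate of [3] can be obtained on every run, without a variance bound and without knowing any $L_j$. The method needs globally smooth convex components, their values, and a prescribed horizon. With the tuning of Corollary 3.6, its expected oracle cost is optimal for every list of constants, up to an additive $N\log\log N$. The Hirsch index measures the number of full passes that must be spent finding the components with large constants.

Several questions remain. We have not addressed the doubly logarithmic term, and we have not optimized the constant $c$. It would be useful to remove the need for function values and to reduce the storage. We also leave open two questions raised in [3]: linear convergence without strong convexity, and the use of biased gradient estimators.
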